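\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\title{Exact Equivalence of Random Two Sided Markets\\ with and without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns random two-sided markets in which each buyer-seller pair has finitely many possible terms of trade, as happens when money is discrete. Participants may have several partners, and their utility is a gross substitutes valuation plus the values of their terms. We prove that the joint law of the trades, the sellers' values and the best rejected offers in the seller-optimal pairwise stable outcome depends only on the joint probabilities that pairs can exceed given payoff targets. Neither independence nor a large market is needed. It follows that on every finite bipartite graph, with any quotas, the Gale--Shapley matching for uniformly random preferences has exactly the law of the maximum weight matching for i.i.d.\ exponential weights. As an application we find the limiting salary distribution at the firm-optimal core point of the balanced exponential assignment game, and confirm a conjecture of Hassidim and Romm.
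\end{abstract}

\section{Introduction}

The theory of two-sided matching rests on two models. In the marriage model of Gale and Shapley \cite{GS} there is no money. Participants rank their possible partners, and deferred acceptance finds the stable matching that is best for the proposing side. In the assignment game of Shapley and Shubik \cite{SS} a pair may divide its surplus in any way. A stable matching then maximizes the total surplus, and the core point that is best for the sellers pays each seller her marginal contribution \cite{Leo}.

Many authors have looked for results common to both models. Crawford and Knoer \cite{CK} and Kelso and Crawford \cite{KC} added salaries to deferred acceptance. Eriksson and Karlander \cite{EK} and Sotomayor \cite{Sot} mixed rigid and flexible participants, and Fujishige and Tamura \cite{FT} treated many-to-many markets with bounded side payments. Ali and Farooq \cite{AF} made the bounded payments discrete. Our starting point is the paper of Ali and Javaid \cite{AJ}, who allow arbitrary strictly increasing valuations of discrete money. They prove that a pairwise stable outcome exists, and ask about the structure of such outcomes and about many-to-many markets. These works, like the theory of contracts \cite{Fle,HM}, show that markets with and without money have the same qualitative properties. They do not say that the outcomes are the same.

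Random instances of the two models have mostly been studied separately: see \cite{Wil,Knu,Pit,AKL} for marriage and \cite{Ald,LW,NPS} for assignment. Hassidim and Romm \cite{HR} noticed that large random assignment games resemble large random marriage markets. Menzel \cite{Men} found that a limit of markets without transfers is governed by one surplus-like quantity for each pair of types. Echenique et al.\ \cite{ELSY} related extremal stable matchings to matchings with transfers through revealed preference. The work closest to ours is that of Mauras \cite{Mau}. For a class of random one-to-one markets without money, which includes uniformly random preferences on a bipartite graph, he proved by inclusion-exclusion that the law of the deferred acceptance matching does not depend on which side proposes.

We prove an exact identity between finite random markets. The \emph{coverage function} of a market gives the probability that each pair in a given set has a term exceeding given targets for its two members. For gross substitutes valuations, with the values of terms entering additively, this function determines the joint law of the trades, the sellers' values and the best rejected offers in the seller-optimal outcome (Theorem~\ref{main}). The number of prices, their bounds and the shape of the valuations of money have no further effect. The reason is structural: once the rest of the market is fixed, the outcome depends on a pair only through a single step of its payoff frontier.

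A market with discrete money, or with none, can have the same coverage function as a market with freely transferable utility. If the latter almost surely has a unique optimum, then the seller-optimal outcome of the former reproduces, in law, that optimum, its value and its extreme competitive prices (Theorem~\ref{tu}). In particular, deferred acceptance with uniformly random preferences samples the maximum weight matching for i.i.d.\ exponential weights, on every bipartite graph and with any quotas. This identifies the common law in Mauras's theorem for such preferences, and extends his equivalence to many-to-many markets and to some markets with money. It also turns questions on competitive prices into questions on proposals. In this way we prove that the total salary at the firm-optimal core point of the $n\times n$ exponential assignment game is asymptotic to $n\log\log n$. This order was conjectured in \cite[Section~7]{HR}.

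Section~2 sets out the model and Section~3 the choices of the participants. Section~4 describes stable outcomes by supply and demand, and Section~5 gives a descending algorithm. These three sections recast deferred acceptance in the form we need; existence of a seller-optimal outcome is known \cite{Fle,HM}. Section~6 proves the main theorem. Section~7 proves the equivalence with transferable utility and its consequences.

\section{The Model Description}

Let $U$ and $V$ be finite disjoint sets of sellers and buyers, and let $E\subseteq U\times V$ be the set of pairs that may trade. For $Y\subseteq E$ and a participant $v$, let $Y_v$ be the set of pairs of $Y$ that contain $v$.

Each pair $e=(i,j)$ has a finite, possibly empty, set $T_e\subset(0,\infty)^2$ of \emph{terms}. A term $(a,b)$ has value $a$ to the seller and value $b$ to the buyer. In the model of \cite{AJ}, $T_e$ consists of the points
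\[
\bigl(f_{ij}(p),\,f_{ji}(-p)\bigr),\qquad p\in\mathbb Z,\quad \underline\pi_{ij}\le p\le\overline\pi_{ij},
\]
that have positive coordinates, where $f_{ij}$ and $f_{ji}$ are strictly increasing. In the marriage model $T_e$ has at most one point.

Each participant $v$ has a valuation $g_v:2^{E_v}\to\RR\cup\{-\infty\}$. It is nonincreasing\footnote{This is a normalization: the value that a trade has on its own can be moved from $g_v$ into the terms.} and satisfies $g_v(\emptyset)=0$. It has the gross substitutes property, in the form of M$^\natural$-concavity \cite{Mur}: for all $Y,Y'\subseteq E_v$ and $e\in Y'\setminus Y$ there is $d\in(Y\setminus Y')\cup\{\emptyset\}$ with\footnote{We write $Y+e-d$ for $(Y\cup\{e\})\setminus\{d\}$. Adding or removing the symbol $\emptyset$ does nothing.}
\begin{equation}\label{exch}
g_v(Y)+g_v(Y')\le g_v(Y+e-d)+g_v(Y'-e+d).
\end{equation}
The utility of $v$ is $g_v$ of the set of her trades plus the values of their terms. A \emph{quota} $q$ is the case in which $g_v$ is $0$ on sets of size at most $q$ and $-\infty$ on larger sets. The market is \emph{one-to-one} if every participant has quota one.

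In a \emph{random market}, $E$ and the $g_v$ are fixed and the family $(T_e)_{e\in E}$ is random, with any joint law. Its \emph{coverage function} is
\begin{equation}\label{K}
K(F;x,y)=\PP\bigl(\text{for each }e\in F\text{ some }(a,b)\in T_e\text{ has }a>x_e\text{ and }b>y_e\bigr),
\end{equation}
where $F\subseteq E$ and $x,y\in[0,\infty)^F$. When the pairs are independent, $K$ is a product of functions $K_e(x_e,y_e)$ of two variables.

\section{The Choices of Buyers and Sellers}

Number the pairs by $\nu:E\to\{1,\dots,|E|\}$ and put $\kappa(Y)=\sum_{e\in Y}2^{\nu(e)}$. Given \emph{offers} $u\in\RR^{E_v}$, participant $v$ chooses the set $C_v(u)$ that maximizes $g_v(Y)+\sum_{e\in Y}u_e$, with ties broken in favour of the least $\kappa(Y)$. Offers in $C_v(u)$ are \emph{accepted} and the others are \emph{refused}.

\begin{lemma}\label{choice}
The choice of every participant has the following properties.
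\begin{description}
\item[(c1)] An offer $u_e\le0$ is refused.
\item[(c2)] If $u_e$ is raised, then either the choice is unchanged, or $e$ enters it, at most one pair leaves it, and nothing else changes.
\item[(c3)] Raising an accepted offer, or lowering a refused offer, does not change the choice.
\item[(c4)] A refused offer stays refused when other offers are raised.
\end{description}
\end{lemma}
\begin{proof}
If $u_e\le0$, removing $e$ from a set does not lower its utility and lowers $\kappa$. This gives (c1).

For (c2), let $Y\ne Y'$ be the choices before and after the raise. Let $h$ and $h'$ be the corresponding utility functions, less $\eta\kappa$. For small $\eta>0$, $Y$ and $Y'$ are the unique maximizers of $h$ and $h'$. Adding $h(Y)>h(Y')$ to $h'(Y')>h'(Y)$ gives $e\in Y'\setminus Y$. By (\ref{exch}), for some $d$,
\[
h(Y)+h'(Y')\le h'(Y+e-d)+h(Y'-e+d).
\]
Hence $Y'=Y+e-d$. Properties (c3) and (c4) follow from (c2).
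\end{proof}

An \emph{outcome} is a set $X\subseteq E$ of trades with a term $(a_e,b_e)\in T_e$ for each $e\in X$. It gives $v$ the offers $u_v$ that equal her values on $X_v$ and are zero elsewhere. We say that $v$ \emph{would accept} the value $c$ on a pair $d\notin X$ if $d$ is accepted when the $d$-coordinate of $u_v$ is changed to $c$. The outcome is \emph{pairwise stable}, or simply stable, if
\begin{description}
\item[(p1)] $C_v(u_v)=X_v$ for every $v$;
\item[(p2)] no pair $d\notin X$ has a term whose values both members would accept.
\end{description}
In the model of \cite{AJ} this is their notion of stability with ties broken by a fixed rule. The two notions agree when there are no indifferences.

A stable outcome is \emph{seller-optimal} if, for every stable outcome with offers $u'$ and every seller $i$,\footnote{The symbol $\vee$ denotes the coordinatewise maximum.}
\[
C_i(u_i\vee u'_i)=X_i\qquad\text{and}\qquad u_{i,e}\ge u'_{i,e}\quad(e\in X_i).
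\]
Two seller-optimal outcomes have the same $X$ and the same values $a_e$. For $d=(i,j)\notin X$, let $o_d$ be the largest $b$ over the terms $(a,b)\in T_d$ such that $i$ would accept $a$, or zero if there is no such term. We call $o_d$ the \emph{best rejected offer} on $d$. The \emph{record} of the market is
\[
\Psi=\bigl(X,\ (a_e)_{e\in X},\ (o_d)_{d\notin X}\bigr).
\]
It determines the \emph{reservation value} of buyer $j$ for a trade $e\in X_j$, namely
\begin{equation}\label{res}
r_e=\max\bigl\{g_j(X_j-e+d)+o_d \mid d\in(E_j\setminus X)\cup\{\emptyset\}\bigr\}-g_j(X_j)\ \ge0,
\end{equation}
where $o_\emptyset=0$. In a marriage market, $r_e$ is the value to $j$ of the best proposal that he rejects during deferred acceptance, or zero if he rejects none.

\section{The Supply and Demand Characterization of Stable Outcomes}

For each pair $e$ fix finite sets of \emph{levels} $A_e,B_e\subset[0,\infty)$, both containing $0$, with $T_e\subseteq A_e\times B_e$. Write $s^+$ for the level that follows $s$, and $s^+=\infty$ if $s$ is the top level. A point $(s,t)\in A_e\times B_e$ is \emph{covered} if $s=0$, or $t=0$, or some term has $a\ge s$ and $b\ge t$. Points with an infinite coordinate are not covered. Let $I_e(s,t)$ be the indicator of being covered.

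The \emph{frontier} $\Gamma_e$ is the set of covered points $(s,t)$ for which $(s^+,t^+)$ is not covered. It contains every Pareto maximal term. Let $\ell(t)$ be the largest $s$ such that $(s,t)$ is covered, and put $\ell(\infty)=0$. Then $(s,t)\in\Gamma_e$ exactly when $\ell(t^+)\le s\le\ell(t)$. So $\Gamma_e$ is a path from $(0,\max B_e)$ to $(\max A_e,0)$, whose \emph{forward steps} go one level to the right or one level down. Moreover,
\begin{equation}\label{steps}
\begin{aligned}
\mathbf 1\bigl[\Gamma_e\text{ uses the step }(s,t)\to(s^+,t)\bigr]&=I_e(s^+,t)-I_e(s^+,t^+),\\
\mathbf 1\bigl[\Gamma_e\text{ uses the step }(s,t^+)\to(s,t)\bigr]&=I_e(s,t^+)-I_e(s^+,t^+).
\end{aligned}
\end{equation}
Write $(s,t)\preceq(s',t')$ if $s\le s'$ and $t\ge t'$.

A \emph{position} $z$ assigns a point $z_e=(s_e,t_e)\in A_e\times B_e$ to each pair. Positions are compared by $\preceq$ on every pair. At a position, sellers are offered $s$ and buyers are offered $t$. The \emph{excess supply} on $e=(i,j)$ is
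\[
\delta_e(z)=\mathbf 1[i\text{ accepts }e]-\mathbf 1[j\text{ accepts }e].
\]
Applying (c2) to the one participant whose offer changes gives the following rule.
\begin{description}
\item[(s)] A forward step on $e$ either changes no excess supply, or raises $\delta_e$ by one, lowers at most one other excess supply by one, and changes nothing else.
\end{description}
An \emph{equilibrium} is a position with $z_e\in\Gamma_e$ and $\delta_e(z)=0$ for all $e$. Its trades $X(z)$ are the pairs accepted by both members.

\begin{lemma}\label{corr}
\begin{description}
\item[(i)] Let $z$ be an equilibrium. For each $e\in X(z)$ choose a maximal term that is coordinatewise at least $z_e$. These terms form a stable outcome, and moving each such $z_e$ to its term gives another equilibrium.
\item[(ii)] For every stable outcome there is an equilibrium with the same trades in which every offer is at least as large.
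\end{description}
\end{lemma}
\begin{proof}
(i) By (c1) both offers on a trade are positive, so the terms exist. By (c3), no choice changes when we move to these terms, or when we then lower the refused offers to zero. This gives the new equilibrium and (p1). If $d\notin X(z)$ and $(a,b)\in T_d$, then $a\le s_d$ or $b\le t_d$, because $(s_d^+,t_d^+)$ is not covered. By (c3) that value would be refused. This gives (p2).

(ii) For a trade, take a maximal term that is at least its term. For $d\notin X$, let $x$ and $y$ be the highest levels that the seller and the buyer would refuse, and take $z_d=(\ell(y^+),y)\in\Gamma_d$. We have $\ell(y^+)\le x$, since otherwise $(x^+,y^+)$ is covered and (p2) fails. Raise the offers of the outcome to these points one at a time. By (c3) and (c4), no choice changes.
\end{proof}

\section{An Algorithm for Finding the Seller-Optimal Outcome}

\begin{description}
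\item[Input:] The valuations $g_v$ and the frontiers $\Gamma_e$.
\item[Output:] The largest equilibrium $z^*$.
\item[Step 0:] Put $z_d=(\max A_d,0)$ for every pair $d$.
\item[Step 1:] If no pair has $\delta_d(z)=1$, stop.
\item[Step 2:] Take a pair with $\delta_d(z)=1$, move $z_d$ one step back along $\Gamma_d$, and return to Step~1.
\end{description}

We shall also run the algorithm with one pair $e$ frozen at an arbitrary point $P\in A_e\times B_e$, so that $d$ ranges over the other pairs only. An \emph{$e$-equilibrium at $P$} is a position with $z_e=P$, and with $z_d\in\Gamma_d$ and $\delta_d(z)=0$ for all $d\ne e$. This notion does not involve $T_e$.

\begin{lemma}\label{alg}
The algorithm stops at an equilibrium $z^*$ with $z^*\succeq z'$ for every equilibrium $z'$. With $e$ frozen at $P$, it stops at the largest $e$-equilibrium at $P$, which we denote by $z^P$.
\end{lemma}
\begin{proof}
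The same argument applies in both cases; $d$ denotes an unfrozen pair. If $\delta_d=1$ then $s_d>0$, so Step~2 is possible. The frontiers are finite, so the algorithm stops. By (c1) all $\delta_d$ are nonnegative at the start, and by (s) Step~2 preserves this. Hence they all vanish at the end.

Let $z'$ be an equilibrium, or an $e$-equilibrium at $P$. At the start $z\succeq z'$. Suppose that $z\succeq z'$ and $z_d=z'_d$. Moving the other pairs back to $z'$ cannot lower $\delta_d$, so $\delta_d(z)\le\delta_d(z')=0$. Thus $d$ is not moved, and $z\succeq z'$ persists.
\end{proof}

\begin{lemma}\label{record}
A seller-optimal outcome exists. For any choice of levels, with $X=X(z^*)$,
\[
\Psi=\bigl(X,\ (s^*_e)_{e\in X},\ (t^*_d)_{d\notin X}\bigr).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{corr}(i) to $z^*$, and let $u$ be the offers of the resulting outcome. Since $z^*$ is the largest equilibrium, $a_e=s^*_e$ for $e\in X$. By Lemma~\ref{corr}(ii), the sellers' offers $u'_i$ in any stable outcome are at most $s^*$. So $u_i\vee u'_i$ equals $s^*$ on $X_i$ and is at most $s^*$ elsewhere. By (c3) the outcome is seller-optimal.

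Let $d=(i,j)\notin X$ and write $z^*_d=(s,t)$. By (c3), a term that $i$ would accept has $a>s$, and hence $b\le t$. So $o_d\le t$. Suppose that $t>0$. Then $\Gamma_d$ has a forward step from $(s,t)$, and this step changes some choice because $z^*$ is the largest equilibrium. A step down would change nothing, by (c3). So the step leads to $(s^+,t)$ and makes $i$ accept $d$. By (c4), $i$ would also accept $s^+$ in the outcome. Since $(s^+,t)$ is covered, $o_d\ge t$.
\end{proof}

\section{Invariance of the Seller-Optimal Outcome}

We first show that the rest of the market presents each pair with a monotone excess supply.

\begin{lemma}\label{mono}
If $z$ and $z'$ are $e$-equilibria at $P$ and $P'$, and $P\preceq P'$, then $\delta_e(z)\le\delta_e(z')$.
\end{lemma}
\begin{proof}
Let $D=\{d\in E\mid z_d\preceq z'_d\}$, so that $e\in D$. We can pass from $z$ to $z'$ by forward steps on pairs in $D$ and backward steps on pairs outside $D$. By (s), neither kind of step lowers $\sum_{d\in D}\delta_d$. This sum equals $\delta_e(z)$ at $z$ and $\delta_e(z')$ at $z'$.
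\end{proof}

The next lemma is the key step. It says that the largest equilibrium depends multilinearly on the indicators $I_e$.

\begin{lemma}\label{linear}
Fix the valuations and the levels, and let $\varphi$ be any real function on positions. As a function of $(T_e)_{e\in E}$, the number $\varphi(z^*)$ is a linear combination of the products
\[
\prod_{e\in F}I_e(P_e),
\]
where $F\subseteq E$ and each $P_e\in A_e\times B_e$ has positive coordinates.
\end{lemma}
\begin{proof}
Fix a pair $e$ and the terms of all other pairs. Put $Z(P)=\delta_e(z^P)$. Neither $z^P$ nor $Z$ depends on $T_e$. By Lemma~\ref{mono}, $Z$ is nondecreasing for $\preceq$, and every $e$-equilibrium at $P$ has excess supply $Z(P)$ on $e$.

Let $P^*=z^*_e$. Since $z^*$ is an $e$-equilibrium at $P^*$, we have $Z(P^*)=0$ and $z^*\preceq z^{P^*}$. On the other hand, if $P\in\Gamma_e$ and $Z(P)=0$, then $z^P$ is an equilibrium, so $z^P\preceq z^*$. Hence $z^*=z^{P^*}$, and $P^*$ is the last point of $\Gamma_e$ at which $Z$ vanishes.

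Let $Q=(\max A_e,0)$, the end point of every frontier. If $Z(Q)=0$, then $z^*=z^Q$ whatever $T_e$ is. Otherwise, by monotonicity, $\Gamma_e$ uses exactly one step $P\to P'$ with $Z(P)=0$ and $Z(P')=1$, and this step starts at $P^*$. Therefore
\begin{equation}\label{onestep}
\varphi(z^*)=\sum_{\substack{P\to P'\\ Z(P)=0,\ Z(P')=1}}\varphi(z^P)\,\mathbf 1\bigl[\Gamma_e\text{ uses the step }P\to P'\bigr],
\end{equation}
where the sum runs over the forward steps of the grid $A_e\times B_e$. The range of the sum and its coefficients do not depend on $T_e$. By (\ref{steps}), in both cases $\varphi(z^*)$, as a function of $T_e$, lies in the space $L_e$ spanned by the constant $1$ and the $I_e(P)$ at points with positive coordinates.

There are finitely many possible sets $T_e$ on the given levels. For each $e$ choose a linear projection of the space of all functions of $T_e$ onto $L_e$, and let it act on the variable $T_e$. Each of these operators fixes $\varphi(z^*)$. Their product therefore fixes it too, and the image of that product is $\bigotimes_e L_e$.
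\end{proof}

To pass to real values we use the \emph{$k$-th approximation} of a market. Put $\varepsilon=1/k^2$ and $\rho_k(c)=\min\{k,\varepsilon\lceil c/\varepsilon\rceil\}$. Replace each term $(a,b)$ by $(\rho_k(a),\rho_k(b))$, and each $g_v$ by $g_v-\kappa/k$. The new valuations still satisfy the assumptions of Section~2. Let $\Psi^k$ be the record of this market.

\begin{theorem}\label{main}
If two random markets have the same pairs, the same valuations $g_v$ and the same coverage function, then their records $\Psi$ have the same law.
\end{theorem}
\begin{proof}
In the $k$-th approximation use the levels $0,\varepsilon,\dots,k$. A point $(s,t)$ with positive coordinates is covered exactly when some original term has $a>s-\varepsilon$ and $b>t-\varepsilon$. So the expectation of each product in Lemma~\ref{linear} is a value of $K$. By Lemmas~\ref{record} and~\ref{linear}, $\Psi^k$ has the same law in the two markets.

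Now fix a realization of either market. There are finitely many offer vectors $u$ whose coordinates are zero or values of terms. For large $k$, the choice at $\rho_k(u)$ in the approximation equals the original choice at $u$, for all these $u$. Indeed, strict comparisons between sets survive small perturbations. In a tie, the difference in $\kappa/k$ is at least $1/k$, which exceeds the total rounding error $|E|/k^2$. Thus an outcome is stable exactly when its rounding is stable, and the rounding of a seller-optimal outcome is seller-optimal. So $\Psi^k$ is the rounding of $\Psi$ for large $k$. Hence $\Psi^k\to\Psi$, and the theorem follows.
\end{proof}

\noindent\textbf{Remark:} Nothing coarser than $K$ would serve for all markets. Place the sets $T_e$, $e\in F$, on disjoint pairs of participants with quota one. Give the members of $e$ outside partners worth $x_e$ and $y_e$, who win ties. Then all pairs of $F$ trade with probability $K(F;x,y)$.

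\medskip
The theorem also gives information about the whole set of stable outcomes.

\begin{corollary}
In a random one-to-one market, let $N\subseteq U\cup V$ and let $c_v>0$ for $v\in N$. The probability that some stable outcome gives every $v\in N$ more than $c_v$ depends only on the coverage function.
\end{corollary}
\begin{proof}
Along forward steps from any equilibrium to $z^*$, no seller's choice shrinks in size and no buyer's choice grows. The total sizes on the two sides agree at both ends. Hence the same participants trade in all stable outcomes, as in \cite{HM}.

Give each $v\in N$ a new partner, with a single term worth $c_v$ to $v$ and $1$ to the partner, and number the new pairs first. The event in question holds exactly when the enlarged market has a stable outcome in which no new partner trades. By the first paragraph, this can be read from the record of the enlarged market.
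\end{proof}

\section{Equivalence with the Assignment Game}

In a market with \emph{transferable utility}, each pair $e$ has a surplus $w_e$ that it may divide freely. Pairs with $w_e\le0$ are discarded, and both their shares are taken to be zero. The welfare of a set $Y$ of the remaining pairs is
\[
W(Y)=\sum_{e\in Y}w_e+\sum_v g_v(Y_v).
\]
Suppose that $W$ has a unique maximizer $X^*$. A real vector $s$ \emph{supports} $X^*$ if $X^*_v$ maximizes the utility of every $v$ when sellers are offered $s$ and buyers are offered $w-s$. It is \emph{strict} if all these maximizers are unique.

We regard $\{(a,b)\mid a,b>0,\ a+b\le w_e\}$ as the set of terms of $e$. This set is infinite, but its $k$-th approximation is finite, so $\Psi^k$ is defined.

\begin{lemma}\label{limit}
Among the supporting vectors with $0\le s\le w$ there is a largest one, $\sigma$. With $\tau=w-\sigma$,
\[
\Psi^k\to\bigl(X^*,\ (\sigma_e)_{e\in X^*},\ (\tau_d)_{d\notin X^*}\bigr).
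\]
For $e\in X^*$, the share $\tau_e$ is the reservation value (\ref{res}) computed from this limit.
\end{lemma}
\begin{proof}
For large $k$ use the levels $0,\varepsilon,\dots,\varepsilon\lceil w_e/\varepsilon\rceil$ on $e$. The frontier consists of the grid points with $(s+t)/\varepsilon\in\{\lceil w_e/\varepsilon\rceil,\lceil w_e/\varepsilon\rceil+1\}$. Let $(s^k,t^k)$ be the largest equilibrium. Take any subsequence along which it converges and has a constant set $Y$ of trades. The limit has the form $(s,w-s)$ with $0\le s\le w$, and each $Y_v$ is optimal for $v$ at the limit. Summing over $v$ shows that $Y$ maximizes $W$. Hence $Y=X^*$, and $s$ supports $X^*$.

Next we find a strict vector. Lower $w$ by $2\theta$ on $X^*$ and raise it by $2\theta$ elsewhere. For small $\theta>0$ the surpluses stay positive and $X^*$ stays the unique optimum. By the first paragraph, $X^*$ has a supporting vector for the new surpluses. Raise both offers by $\theta$ on $X^*$ and lower both by $\theta$ elsewhere. The result is strict for $w$. By taking convex combinations, every supporting vector is a limit of strict ones.

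Let $s$ be strict, and let $\bar s$ be its coordinatewise projection on $[0,w]$. On $X^*$ both offers are positive, so the projection changes nothing there. Elsewhere it replaces each offer by zero or by an offer that is no larger. So, at $(\bar s,w-\bar s)$, each $X^*_v$ is the unique best set among those that contain no zero offer. Choose frontier points tending to $(\bar s,w-\bar s)$ and keeping zero offers at zero. By (c1) they form an equilibrium for large $k$. Hence $\liminf s^k\ge\bar s$. By approximation, $\liminf s^k\ge s$ for every supporting $s\in[0,w]$. So every limit point of $(s^k)$ is the largest such vector, and Lemma~\ref{record} gives the limit of $\Psi^k$.

Finally let $e=(i,j)\in X^*$. Optimality of $X^*_j$ gives $\tau_e\ge r_e$. A set of finite value maximizes an M$^\natural$-concave function if no addition, removal or exchange of one element improves it \cite[Theorem~6.26]{Mur}. So $X^*_j$ remains optimal when $\tau_e$ is lowered to $r_e$. The set $X^*_i$ remains optimal when $\sigma_e$ is raised by the same amount. Since $\sigma$ is largest, $\tau_e=r_e$.
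\end{proof}

We call $(X^*,\sigma,\tau)$ the \emph{seller-optimal competitive equilibrium}. In the one-to-one case, the shares $\sigma_e$ and $\tau_e$ on $X^*$ form the seller-optimal core point of the assignment game \cite{SS}.

\begin{theorem}\label{tu}
Let $w$ be a random vector of surpluses for which $W$ almost surely has a unique maximizer. Consider a random market with the same pairs and valuations whose coverage function is
\begin{equation}\label{Kw}
K(F;x,y)=\PP\bigl(w_e>x_e+y_e\text{ for all }e\in F\bigr).
\end{equation}
Then
\[
\bigl(X,\ (a_e,r_e)_{e\in X},\ (o_d)_{d\notin X}\bigr)\ \overset{\rm law}{=}\ \bigl(X^*,\ (\sigma_e,\tau_e)_{e\in X^*},\ (\tau_d)_{d\notin X^*}\bigr).
\]
In particular, $\max W$ has the law of $\sum_vg_v(X_v)+\sum_{e\in X}(a_e+r_e)$. The trades of the seller-optimal and of the buyer-optimal stable outcome both have the law of $X^*$.
\end{theorem}
\begin{proof}
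The right side of (\ref{Kw}) is the coverage function of the market with transferable utility. As in the proof of Theorem~\ref{main}, the records $\Psi^k$ of the two markets have the same law. Let $k\to\infty$, using that proof for one market and Lemma~\ref{limit} for the other. The claim on the buyer-optimal outcome follows because (\ref{Kw}) is symmetric in the two sides.
\end{proof}

The buyers' actual values $b_e$ cannot replace $r_e$. With a single pair, $b_e>0$ while $\tau_e=0$ when both members have quota one.

In the next corollary all $\alpha_e,\beta_e$ are exponential with mean one, all $\xi_e$ are uniform on $(0,1)$, and $R\in(0,\infty)^E$ is a random vector with any law. All of these are independent. Prices $p$ are integers.

\begin{corollary}\label{examples}
For any pairs and valuations as in Section~2, the conclusions of Theorem~\ref{tu} hold in each of the following cases, where $e=(i,j)$.
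\begin{description}
\item[(a)] No money: $T_e=\{(\alpha_e,\beta_e)\}$ and $w_e=\alpha_e$.
\item[(b)] A surplus divided at random: $T_e=\{(R_e\xi_e,\ R_e(1-\xi_e))\}$ and $w_e=R_e\xi_e$.
\item[(c)] Discrete money with bounds that do not bind: $f_{ij}(p)=p-\xi_e$, $f_{ji}(-p)=R_e+\xi_e-p$, and $w_e=R_e-\xi_e$.
\item[(d)] Discrete money with fixed integer bounds $-m\le\underline\pi_e\le\overline\pi_e\le m$: $f_{ij}(p)=\alpha_e-m+p$, $f_{ji}(-p)=\beta_e-m-p$, and $w_e=\alpha_e+\log\lambda_e$, where
\[
\lambda_e=\exp(-2m)\bigl(1+(\overline\pi_e-\underline\pi_e)(1-\exp(-1))\bigr).
\]
\end{description}
\end{corollary}
\begin{proof}
Condition on $R$. Then the pairs are independent and $w$ has a density, so the optimum is almost surely unique. It remains to check that $K_e(x,y)=\PP(w_e>x+y)$. In (a) both sides are $\exp(-x-y)$. In (b) both are $\max\{0,1-(x+y)/R_e\}$. In (c), $K_e(x,y)$ is the probability that the interval $(\xi_e+x,\ \xi_e+R_e-y)$ contains an integer. This is $\min\{1,\max\{0,R_e-x-y\}\}$, as required.

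In (d), a given price exceeds both targets with probability $\exp(-2m-x-y)$. Two given consecutive prices both do so with probability $\exp(-2m-x-y-1)$. The prices that exceed both targets form an interval, so the indicator that one exists is their number less the number of consecutive pairs among them. Hence $K_e(x,y)=\lambda_e\exp(-x-y)$.
\end{proof}

With quotas, case (a) is the market with independent uniformly random preference lists. So the Gale--Shapley matching has the law of the maximum weight matching for exponential weights. In case (c), the indivisibility of money acts on the record exactly as a uniformly distributed tax on each trade. In case (d), the record has the same law as in the market (a) with each pair kept independently with probability $\lambda_e$. There, wider price bounds act only by making the market thicker.

The equivalence carries properties of optimization over to stable matchings. Here is an example.

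\begin{corollary}
Fix quotas, and let $p_e(E)$ be the probability that $e$ belongs to the seller-optimal stable matching for uniformly random preferences on the bipartite graph $E$. For distinct $e,d\in E$,
\[
p_e(E)-p_e(E-d)=p_d(E)-p_d(E-e).
\]
\end{corollary}
\begin{proof}
Let $\Phi(E)=\EE\max W$ for exponential surpluses. The gain in $\max W$ from the presence of $e$ is $\max\{0,w_e-\theta\}$, where $\theta\ge0$ depends only on the other surpluses. Its mean is $\EE\exp(-\theta)=\PP(e\in X^*)$. So $p_e(E)=\Phi(E)-\Phi(E-e)$, and both sides equal $\Phi(E)-\Phi(E-e)-\Phi(E-d)+\Phi(E-e-d)$.
\end{proof}

In the other direction, we obtain the salary distribution asked for in \cite[Section~7]{HR}.

\begin{theorem}\label{salary}
Consider the assignment game with $n$ firms, $n$ workers and independent exponential surpluses of mean one. Let $S_n$ be the salary of a given worker at the firm-optimal core point. As $n\to\infty$, for every real $y$,
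\[
\PP(S_n-\log\log n\le y)\to\bigl(1+\exp(-y)\bigr)\exp(-\exp(-y)),
\]
and $\EE S_n=\log\log n+\gamma-1+o(1)$, where $\gamma$ is Euler's constant. The sum of all salaries, divided by $n\log\log n$, tends to $1$ in $L^1$.
\end{theorem}
\begin{proof}
Let the firms be the sellers. By Corollary~\ref{examples}(a), we may take $S_n$ to be the second largest value among the proposals that the worker receives in deferred acceptance, or zero if he receives only one.

We generate the proposals as Wilson \cite{Wil} did. When a firm must propose, draw a uniformly random worker and an independent exponential mark. If the firm has already proposed to him, discard the draw and draw again. Otherwise the mark is his value for the firm. The process stops at the first time $D$ at which every worker has been drawn. Thus\footnote{We write $H_n=1+1/2+\dots+1/n$ and $H_0=0$.} $\EE D=nH_n$ and $\operatorname{Var}D\le2n^2$. Knuth \cite{Knu} proved that the expected number of proposals is $nH_n-O(\log^4n)$. So the expected number of discarded draws is $O(\log^4n)$, and our worker is involved in one with probability $O(\log^4n/n)$.

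Let $N\ge1$ be the number of times that he is drawn, so that $\EE N=H_n$. Let $S'_n$ be the second largest of all his $N$ marks, or zero if $N=1$. Then $0\le S_n\le S'_n$, with equality $S_n=S'_n$ unless one of his draws is discarded. Also $\EE (S'_n)^2\le2H_n$. By the Cauchy--Schwarz inequality, $\EE(S'_n-S_n)\to0$.

Apply Chebyshev's inequality to $D$, and to the number of his draws among the first $\lfloor(1\pm\theta/2)n\log n\rfloor$. For each fixed $\theta\in(0,1)$ this gives
\begin{equation}\label{conc}
\PP\bigl(|N-\log n|>\theta\log n\bigr)=O(1/\log n).
\end{equation}
The marks are independent of the sequence of workers drawn, and hence of $N$. So the number of his marks above $y+\log\log n$ tends in law to a Poisson variable with mean $\exp(-y)$. This gives the limit law.

Next, $\EE(S'_n\mid N)=H_N-1=\log N+\gamma-1+O(1/N)$, and $\EE(1/N)\to0$ by (\ref{conc}). Jensen's inequality gives $\EE\log N\le\log H_n$. Since $\log N\ge0$, (\ref{conc}) gives $\EE\log N\ge\log\log n+\log(1-\theta)-o(1)$ for every $\theta$. This proves the formula for the mean.

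The nonnegative variable $S_n/\log\log n$ tends to $1$ in probability and its mean tends to $1$. It therefore converges in $L^1$. By symmetry and the triangle inequality, so does the average over all workers.
\end{proof}

\noindent\textbf{Remark:} The same equivalence explains Parisi's formula, which was proved in \cite{LW,NPS}. Let $C_{k,n}$ be the least cost of assigning $k\le n$ sellers to $n$ buyers, with independent exponential costs $\alpha_e$. Take $w_e=M-\alpha_e$. Let $T_e$ consist of the points $(M-t,t)$, where $t$ runs over a Poisson process of rate one on $(0,M)$, independently for each pair. Then (\ref{Kw}) holds.

As $M\to\infty$, deferred acceptance becomes the following auction. A free seller raises her bid by an exponential amount of mean $1/n$ and sends it to a uniformly random buyer, who holds the highest bid he has received. The auction stops when $k$ buyers have received bids, so the final bids have expected sum $H_n-H_{n-k}$. By Theorem~\ref{tu} and \cite{Leo}, the final bids are distributed as the sellers' marginal costs. Hence
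\[
\EE C_{k,n}-\EE C_{k-1,n}=\frac{H_n-H_{n-k}}{k},
\qquad
\EE C_{n,n}=\sum_{k=1}^n\frac{H_n-H_{n-k}}{k}=\sum_{k=1}^n\frac1{k^2}.
\]
An approximate count of this kind appears in \cite[Theorem~8]{HR}. Theorem~\ref{tu} also gives the whole law of $C_{k,n}$. It is that of the sum, over buyers, of the highest bid less the second highest, with missing bids counted as zero.

\section{Conclusion}

For two-sided markets with gross substitutes valuations and additive values of terms, the law of the trades, the sellers' values and the best rejected offers in the seller-optimal outcome is a linear function of the coverage function. When that function has the form (\ref{Kw}), the marriage model, the discrete model of \cite{AJ} and the assignment game describe the same random object. Two questions remain. Condition (\ref{Kw}) makes the law of the trades independent of the proposing side, and it would be interesting to find all coverage functions with this property on every graph. It would also be worthwhile to use the auction above to study the fluctuations of random assignment problems on graphs that are not complete.

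\end{document}
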